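# The Minimax Regret of Every Sleeping Semi-Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case bounds for sleeping semi-bandits have the form $\tilde O(\sqrt{mNT})$, for $N$ base arms, super arms of size at most $m$, and $T$ rounds. This rate is known to be tight only for special feasible families. We determine the minimax regret of **every** family, up to logarithmic factors.

With independent rewards and oblivious availability, the regret is $\tilde\Theta(\sqrt{DT})$. Here $D$ measures the best sequence of error-correcting codes that the family supports on rarely used arms. A variant of Thompson sampling attains this rate with $O(\ln^2T)$ optimization calls per round. With arbitrarily dependent rewards, the regret is $\tilde\Theta(\sqrt{QT})$, where $Q$ is computed by greedy set cover, and the shared-seed algorithm CL-SG of Huang, Hu and Pan attains it on every family. Finally, with independent rewards, changing availability can cost a factor $N^{1/4}$ more than the hardest fixed subfamily, and this exponent is sharp.

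## I. Introduction

In a sleeping semi-bandit, an agent picks one of the currently feasible subsets of base arms and sees the reward of each arm in it. The standard example is routing in a network whose usable paths change over time.

Huang, Hu and Pan [1] showed that combinatorial Thompson sampling (CTS) with independent Gaussian seeds has regret $\tilde O(m\sqrt{NT})$. Their algorithm CL-SG shares one seed among all arms and achieves $\tilde O(\sqrt{mNT})$.

**Limitations of existing worst-case bounds.** Three questions remain.

1. **What is the optimal regret of a given network?** The benchmark $\Omega(\sqrt{mNT})$ is proved on particular families [2], [3]. Families with the same $m$ and $N$ can differ polynomially in difficulty.
2. **When is one shared seed enough?** Matching the benchmark does not show that CL-SG is optimal on the family at hand.
3. **Does sleeping make learning harder?** The rate $\sqrt{mNT}$ is the same with and without sleeping, so it cannot tell.

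**Our contributions.** We answer all three up to logarithmic factors.

- **Independent rewards.** We define the *code dimension* $D(\Theta)$ of a family $\Theta$ and prove that the minimax regret is $\tilde\Theta(\sqrt{DT})$ (Theorem 1). The main work is a lower bound that holds for every family and every adaptive policy.
- **Dependent rewards.** The minimax regret is $\tilde\Theta(\sqrt{QT})$, and unmodified CL-SG attains it on every family (Theorem 2).
- **The price of sleeping.** Compared with the hardest fixed subfamily, sleeping multiplies the regret by at most $\tilde O(N^{1/4})$. An explicit family attains this factor (Theorem 3). Thus the answer cannot be obtained by maximizing a fixed-set characterization over subfamilies.

## II. The Sleeping Semi-Bandit Problem

Let $\Theta\subseteq2^{[N]}$, with $N\ge2$, $|\Theta|\ge2$, and every arm in some super arm. Put
$$m=\max_{A\in\Theta}|A|,\qquad N_0=N-\min_{A\in\Theta}|A|\ge1.$$
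For a vector $v$, write $v(A)=\sum_{a\in A}v_a$.

The reward vectors $X_t\in[-1,1]^N$ are i.i.d. over rounds, with unknown mean $r$. As in [1], round $t$ reveals an arbitrary nonempty $\Theta_t\subseteq\Theta$. The agent plays $A_t\in\Theta_t$ and observes $X_{a,t}$ for $a\in A_t$. Its regret is
$$\mathcal R(T)=\mathbf E\sum_{t=1}^T\Big[\max_{A\in\Theta_t}r(A)-r(A_t)\Big].$$
Availability is *oblivious* if the sequence $(\Theta_t)$ is fixed before play. We study three minimax values, for policies that know $\Theta$ and $T$:

- $\mathcal R^{\rm ind}(\Theta,T)$: oblivious availability, with rewards independent across arms.
- $\mathcal R^{\rm dep}(\Theta,T)$: oblivious availability, with any joint reward law.
- $\mathcal R^{\rm fix}(\Theta,T)$: the maximum over $\Theta'\subseteq\Theta$ of the minimax regret with $\Theta_t\equiv\Theta'$ and independent rewards.

Signed rewards prevent a super arm from trivially dominating its subsets. Our upper bounds cover rewards in $[0,1]$. Our lower bounds transfer to $[0,1]$ by an affine map whenever all super arms have equal size.

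## III. Related Works

**Semi-Bandits.** Kveton et al. [2] proved an $O(\sqrt{mNT\ln T})$ upper bound, and lower bounds on specific families appear in [2], [3]. The closest geometric result is due to Wagenmaker, Katz-Samuels and Jamieson [4]. They bound regret on a fixed action set from above by the Gaussian width of an experimental design. For best-arm identification in linear bandits, Maiti, Xu and Jamieson [5] prove a Gaussian-width lower bound against non-adaptive designs. Neither work gives matching regret bounds for every family.

**Sleeping Semi-Bandits.** Kleinberg et al. [6] studied sleeping bandits with single plays. For semi-bandits with adversarial availability, UCB methods and CL-SG achieve $\tilde O(\sqrt{mNT})$; see [1] and its references. We know of no earlier characterization for general families.

**Techniques.** Our algorithm uses Auer's separation of data into layers [7] and the gap-normalized error norm of [4]. Gopalan [8] separates the sampling mean from newly collected data and compares estimation noise with Gaussian seeds, for fixed action sets. The ghost seed in Theorem 2 comes from [1], and the greedy charging argument is Chvátal's [9]. The code dimension is sequential in the spirit of the eluder dimension [10]. Standard Gaussian tools are taken from [11].

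## IV. Gaussian Randomized Algorithms and Matching Lower Bounds

For $F\subseteq[N]$, let $d_F(A,B)=|(A\triangle B)\cap F|$. A *code* is a subfamily $S\subseteq\Theta$ with $|S|\ge2$. Let $d_F(S)$ be the minimum distance between its distinct members, and let $f_S(a)$ be the fraction of its members that contain $a$.

### A. Independent Rewards: CTS with Ghost Tests (CTS-GT)

A *schedule* is a finite sequence of codes $S_j$ with weights $\alpha_j\in(0,1]$. The arms that are *fresh* at stage $j$ are
$$F_j=\Big\{a:\ \sum_{i<j}\alpha_if_{S_i}(a)<1\Big\}.$$
The **code dimension** is
$$D=D(\Theta)=\sup_{\text{schedules}}\ \sum_j\alpha_j\,d_{F_j}(S_j)\ln|S_j|.$$
Each stage earns its distance on fresh arms times its log-size, and it uses up the arms that it plays.

**Algorithm 1 (CTS-GT).** Set
$$K=\lceil\log_2(mT)\rceil,\quad k=\lceil3\log_2T\rceil,\quad\beta=160\sqrt k,\quad\epsilon_\ell=m2^{-\ell}.$$
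Each layer $\ell\in[K]$ keeps its own counts $n^\ell_a$ and empirical means $\hat r^\ell_a$. Put $\hat r^0=0$. All maximizations are over $\Theta_t$, with fixed tie-breaking. In round $t$:

1. If some available super arm contains an arm with $n_a^\ell=0$ for some $\ell$, choose such a super arm and layer by a fixed rule. Play it, store the rewards in that layer, and end the round. Such a round is *forced*.
2. For $\ell=1,\dots,K$:
   - Let $B$ maximize $\hat r^{\ell-1}(A)$.
   - Draw $k$ seed vectors with independent coordinates $\mathcal N(0,\beta^2/n_a^\ell)$ on the available arms, and zeros elsewhere.
   - For each $\xi$ among these vectors and their negatives, let $A^\xi$ maximize $(\hat r^{\ell-1}+\xi)(A)$. Put $Z^\xi=\xi(A^\xi)-\xi(B)$.
   - Take the $\xi$ with largest $Z^\xi$. If $Z^\xi\le\epsilon_\ell$, the layer *passes*. Otherwise the round *stops at layer $\ell$*: play $A^\xi$ with probability $\epsilon_\ell/(2Z^\xi)$ and $B$ otherwise, and store the rewards in layer $\ell$.
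3. If every layer passes, play a maximizer of $\hat r^K(A)$ and store nothing.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $\Theta$:*

*(1) If $T\ge m^2N$, rewards are independent and availability is oblivious, then CTS-GT has regret at most $C\sqrt{DT}\,\ln^{9/2}T$.*

*(2) If $T\ge N$, then $\mathcal R^{\rm ind}(\Theta,T)\ge c\sqrt{DT}/\ln^{9/2}N$.*

*Discussion.* The algorithm does not need to know $D$. Lemma 1 gives
$$N_0\ln2\le D\le14N_0\ln|\Theta|.$$
So the rate never exceeds $\tilde O(\sqrt{mNT})$, and it is $\tilde O(\sqrt{NT})$ for any family of polynomial size.

*Upper bound proof sketch.* The seeds act as ghost copies of the estimation error, so a passed test certifies that the layer is accurate. If the test fails, chaining shows that the law of the played super arm contains good codes on poorly sampled arms. Listed in time order, these codes form a schedule. Hence $D$ limits the number of failures.

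*Lower bound proof sketch.* Simply presenting the codes of a schedule does not work, for three reasons.

- The agent might decode after learning a few arms. We pass to a *core* that stays well separated when any half of its important arms is erased.
- The agent might learn those arms in advance. We build the instance backward in time, pricing each arm by its future importance and offering only cheap super arms.
- Partial knowledge might single out a clear winner. We offer a random menu of random size, so that many members nearly tie in posterior mean.

### B. Dependent Rewards: A Single Gaussian Seed (CL-SG)

Let $n_{a,t}$ count the plays of arm $a$ before round $t$. For a constant $\gamma>0$, CL-SG [1] draws $w_t\sim\mathcal N(0,1)$ and maximizes the sum of the indices
$$\bar r_{a,t}=\hat r_{a,t}+w_t\sqrt{\gamma\ln t/(n_{a,t}+1)},$$
where $\hat r_{a,t}$ is the empirical mean, taken to be $0$ for an unplayed arm.

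Let $A^0$ be a smallest super arm. For $j=1,2,\dots$, choose $A^j$ to cover as many new arms as possible, until all arms are covered. Let $G_j$ be the set of new arms, and put
$$b_j=|G_j|,\qquad Q=\sum_{j\ge1}b_j^2.$$
The $b_j$ are nonincreasing and sum to $N_0$, so $Q\le mN$.

**Theorem 2.** *For every $\Theta$ and $T\ge N$:*

*(1) CL-SG has regret $O_\gamma\big(\ln T\sqrt{QT\ln(em)}\big)$ for every joint reward law, even if $\Theta_t$ depends on the history.*

*(2) $\mathcal R^{\rm dep}(\Theta,T)\ge c\sqrt{QT/\ln(em)}$.*

*Discussion.* When rewards may be dependent, no algorithm improves on one shared seed by more than logarithmic factors, on any family. The rate can be computed with at most $N+1$ optimization calls.

*Proof sketch.* For the upper bound, each arm is charged according to the size of its greedy group. For the lower bound, groups of similar size form a diagonally dominant system, which lets us prescribe the values of the $A^j$ separately.

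### C. The Price of Sleeping

For $N=b^2$, split the arms into blocks $Y_1,\dots,Y_b$ of size $b$. The *staircase* consists of all sets $Y_1\cup\dots\cup Y_{j-1}\cup E$ with $j\in[b]$ and $E\subseteq Y_j$.

**Theorem 3.** *(1) For every $\Theta$ and $T\ge m^2N$,*
$$\mathcal R^{\rm ind}(\Theta,T)\le CN^{1/4}\ln^{11/2}T\cdot\mathcal R^{\rm fix}(\Theta,T).$$
*(2) For the staircase and $T\ge N^3$,*
$$\mathcal R^{\rm fix}\le C\sqrt{NT\ln T},\qquad\mathcal R^{\rm ind}\ge cN^{3/4}\sqrt T/\ln^{9/2}N.$$

*Discussion.* In a fixed subfamily, exploring the last block reveals all earlier blocks for free. With sleeping, the blocks arrive one at a time and each must be learned separately.

## V. Examples

The table gives minimax regret divided by $\sqrt T$, up to logarithms.

| Family | $\sqrt{mN}$ | Independent | Dependent |
|---|---|---|---|
| All $m$-subsets, $N\ge2m$ | $\sqrt{mN}$ | $\sqrt{mN}$ | $\sqrt{mN}$ |
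| $N/m\ge2$ disjoint routes of length $m$ | $\sqrt{mN}$ | $\sqrt N$ | $\sqrt{mN}$ |
| Monotone paths across a $b\times b$ mesh, each edge a chain of $z$ links | $zb^{3/2}$ | $\sqrt z\,b^{3/2}$ | $zb^{3/2}$ |
| Staircase | $N$ | $N^{3/4}$ | $N$ |
| All $(N-1)$-subsets | $N$ | $1$ | $1$ |

The upper bounds on $D$ follow from Lemma 1, as do the lower bounds in the second and last rows. For the other lower bounds, place Gilbert–Varshamov codes on disjoint groups of $m$ arm pairs, on alternate diagonals of mesh squares, or on the blocks $Y_j$. The values of $Q$ follow from the greedy rule.

## VI. Conclusion

The worst-case difficulty of a sleeping semi-bandit is governed by its code dimension when rewards are independent, and by its greedy cover when they may be dependent. We have not optimized the logarithmic factors.

Two cases remain open. With independent rewards and history-dependent availability, our results place the regret between $\tilde\Omega(\sqrt{DT})$ and $\tilde O(\sqrt{QT})$. If only base arms may be removed, rather than individual super arms, our upper bounds still hold but may not be tight.

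## Appendix A. Notations and Facts

Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and $L=\lceil\log_2N\rceil+3$. The variable $g$ is standard Gaussian, and the $\chi_a$ are independent uniform signs.

**Fact 1 (convex order).** Write $X\preceq Y$ if $\mathbf E\phi(X)\le\mathbf E\phi(Y)$ for all convex $\phi$. For vectors with independent coordinates, coordinatewise domination implies domination. A centered variable in $[u,v]$ is dominated by the centered variable on $\{u,v\}$. Also $\chi_a\preceq\sqrt{\pi/2}\,g$. Consequently, for independent symmetric $\mu_a$ and any family of sets,
$$\mathbf E\max_A\mu(A)\le\mathbf E\|\mu\|_\infty\cdot\mathbf E\max_A\chi(A).\tag{1}$$

**Fact 2 (Gaussian concentration).** Let $Z$ be the largest absolute value of finitely many centered jointly Gaussian variables, each with standard deviation at most $\sigma$. If $\Pr(Z\le1)\ge1/2$, then $\Pr(Z>1+\sigma u)\le\Pr(g>u)$ for $u\ge0$.

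**Fact 3 (Sudakov).** If $P$ sets are pairwise at $d_Y$-distance at least $h$, then $\mathbf E\max_A\chi(A\cap Y)\ge c\sqrt{h\ln P/L}$. This follows from the Gaussian Sudakov inequality and (1).

**Fact 4 (weak signals).** Let $n\ge1$ and $\eta=1/(8\sqrt{nL})$. Draw independent uniform signs $s_a$, and give arm $a$ independent $\pm1$ samples of mean $\eta s_a$. With probability at least $3/4$, for all $a$ and all $i\le n$, the posterior mean of $s_a$ after $i$ samples lies in $[-1/2,1/2]$.

Indeed, Hoeffding's maximal inequality bounds all these partial sums by $\eta n+\sqrt{2nL}$ in absolute value, except with probability $2Ne^{-L}\le1/4$. A partial sum $y$ gives posterior mean $\tanh(y\operatorname{artanh}\eta)$, whose absolute value is at most $\frac32\eta|y|<\frac12$.

## Appendix B. Proofs for Theorem 1

### B.1 Basic Bounds on the Code Dimension

**Lemma 1.** *Every schedule satisfies $\sum_j\alpha_jd_{F_j}(S_j)\le14N_0$. Moreover, $N_0\ln2\le D\le14N_0\ln|\Theta|$.*

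*Proof.* Each super arm misses at most $N_0$ arms, so all distances are at most $2N_0$. The stages preceded by total weight less than $2$ therefore contribute at most $6N_0$.

Once the preceding weight is $W\ge2$, each fresh arm has been missed with weight more than $W/2$. So at most $2N_0$ arms remain fresh. Averaging $d_F(A,B)\le|A\cap F|+|B\cap F|$ over pairs gives $d_F(S)\le2f_S(F)$. Every arm also satisfies
$$\sum_{j:\,a\in F_j}\alpha_jf_{S_j}(a)<2.\tag{2}$$
The remaining stages thus contribute at most $8N_0$.

For the lower bound on $D$, use the codes $\{A^0,A^j\}$ with weight one. The set $G_j$ is fresh at stage $j$. ∎

### B.2 A Passed Test Certifies Accuracy

Fix a round that is not forced. For $A\in\Theta_t$, let $\Delta(A)$ and $\hat\Delta_\ell(A)$ be its gaps to the best available super arm under $r$ and $\hat r^\ell$.

**Lemma 2.** *Except with probability $KT^{-3}$, for every $\ell\ge0$ such that layers $1,\dots,\ell$ pass,*
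$$|\hat\Delta_\ell(A)-\Delta(A)|\le\tfrac12\Delta(A)+\epsilon_\ell\quad\text{for all }A\in\Theta_t.\tag{3}$$

*Proof.* **Step 1: independence.** Draw in advance a separate reward sequence for each arm and layer, and all seeds and coins. The forced rounds are deterministic, because other rounds never change which counts are zero.

Condition on the reward sequences of layers below $\ell$, and on the seeds and coins of layers up to $\ell$ in earlier rounds. By induction on time, these determine $n^\ell$ and $\hat r^{\ell-1}$. This uses obliviousness. On the available arms, $e=\hat r^\ell-r$ therefore consists of independent averages of fixed numbers of samples.

**Step 2: ghost test.** Define the seminorm
$$\|v\|=\max_{A\in\Theta_t}\frac{|v(A)-v(B)|}{\hat\Delta_{\ell-1}(A)+\epsilon_\ell}.$$
Optimality of $A^\xi$ and $B$ gives $\xi(A)-\xi(B)\le\hat\Delta_{\ell-1}(A)+Z^\xi$. So passing implies $\|\xi\|\le1$ for all $k$ seeds. If a single seed has $\Pr(\|\xi\|\le1)\le1/2$, the layer passes with probability at most $2^{-k}$.

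Otherwise, each Gaussian in the maximum has standard deviation at most $3/2$. Fact 2 gives $(\mathbf E\|\xi\|^k)^{1/k}\le\frac52\sqrt k$. Centered samples lie in $[-2,2]$, so Fact 1 gives
$$(\mathbf E\|e\|^k)^{1/k}\le\frac{\sqrt{2\pi}}\beta\cdot\frac52\sqrt k\le\frac1{24}.$$
In both cases, the probability that the layer passes while $\|e\|>1/12$ is at most $2^{-k}\le T^{-3}$.

**Step 3: induction.** For $\ell=0$, (3) holds because $\Delta\le2m$. Suppose it holds for $\ell-1$ and $\|e\|\le1/12$. For an optimal $A^*$,
$$|e(A)-e(A^*)|\le\tfrac1{12}\big(\hat\Delta_{\ell-1}(A)+\hat\Delta_{\ell-1}(A^*)+2\epsilon_\ell\big)\le\tfrac18\Delta(A)+\tfrac12\epsilon_\ell.$$
Hence $0\le\hat\Delta_\ell(A^*)\le\epsilon_\ell/2$. Now (3) follows from
$$\hat\Delta_\ell(A)-\Delta(A)=\hat\Delta_\ell(A^*)+e(A^*)-e(A).\qquad∎$$

### B.3 Chaining with Codes

Let $\nu$ be a probability measure on $\Theta$. A *packing* assigns weights $\alpha_S\ge0$ to codes so that $\sum_S\alpha_S\mathrm{Unif}(S)\le\nu$. Let $V(\nu,F)$ be the maximum of $\sum_S\alpha_Sd_F(S)\ln|S|$ over packings.

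**Lemma 3.** *Suppose $\nu(B)\ge1/2$ and $T\ge N$. There is a function $u\ge0$ with $\mathbf E_\nu u\le C\ln^2T\sqrt{V(\nu,F)}$ and the following property. If $\zeta$ has independent centered Gaussian coordinates of variance at most one and vanishes outside $F$, then with probability at least $1-T^{-2}$,*
$$|\zeta(A)-\zeta(B)|\le u(A)\quad\text{for all }A\in\operatorname{supp}\nu.$$

*Proof.* Write $V=V(\nu,F)$. Fix $i\ge1$ and $h\in[N]$. Among packings by codes of size $2^{2^i}$ and distance at least $h$, take one of largest total weight $\rho$. Then $\rho\le V/(h2^i\ln2)$.

The unused measure has mass $1-\rho$, and its support contains no such code. A maximal $h$-separated subset of that support has fewer than $2^{2^i}$ members. Every point of that support is at distance less than $h$ from this subset.

Let $\mathcal N_i$ be the union of these subsets over $h$, together with $B$. Then $|\mathcal N_i|\le N2^{2^i}$, and $\delta_i(A)=d_F(A,\mathcal N_i)$ satisfies
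$$\nu(\delta_i\ge h)\le V/(h2^i\ln2).$$
The same holds for $\mathcal N_0=\{B\}$. To see this, give each pair $\{A,B\}$ with $d_F(A,B)\ge h$ the weight $2\nu(A)$, which is a packing because $\nu(B)\ge1/2$. Summing over $h$ gives $\mathbf E_\nu\delta_i\le C2^{-i}V\ln T$.

Let $I$ be the least integer with $2^I>N$. No code has size $2^{2^I}$, so $\delta_I=0$ on $\operatorname{supp}\nu$. By a union bound, with probability at least $1-T^{-2}$, all $1\le i\le I$ and $(A,A')\in\mathcal N_i\times\mathcal N_{i-1}$ satisfy
$$|\zeta(A)-\zeta(A')|\le C\sqrt{2^id_F(A,A')\ln T}.$$
Telescoping along nearest points proves the claim with $u=C\sum_{i=1}^I\sqrt{2^i(\delta_i+\delta_{i-1})\ln T}$. Jensen's inequality gives the bound on $\mathbf E_\nu u$. ∎

### B.4 Proof of the Upper Bound

**Step 1: one round.** Fix a layer $\ell$, and let $T_\ell$ count the rounds that stop there. Condition on everything before the layer-$\ell$ seeds of round $t$. Let $q_t$ be the probability of stopping at this layer, with $q_t=0$ if it is not reached. When $q_t>0$, let $\nu_t$ be the law of $A_t$ given stopping. Then $\nu_t(B)\ge1/2$.

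Given seeds that cause a stop, the mean of $\xi(A_t)-\xi(B)$ over the coin is exactly $\epsilon_\ell/2$. Split each seed according to the $J=O(\ln T)$ classes $2^{j-1}\le n_a^\ell<2^j$. Put $F_{t,j}=\{a:n_{a,t}^\ell<2^j\}$ and $V_{t,j}=V(\nu_t,F_{t,j})$. Applying Lemma 3 to each rescaled piece of each seed gives
$$\epsilon_\ell q_t\le\epsilon_\ell kJT^{-2}+C\beta\ln^2T\cdot q_t\sum_j\sqrt{2^{-j}V_{t,j}}.\tag{4}$$

**Step 2: a schedule.** Let $y_{a,t}=\sum_{t'<t}q_{t'}\nu_{t'}(\{A:a\in A\})$. The process $\exp\big((1-e^{-1})y_{a,t}-n_{a,t}^\ell\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-T^{-2}$,
$$y_{a,t}\le2n^\ell_{a,t}+6\ln T\quad\text{for all }a,t.$$
On this event, fix $j$ and put $\lambda_j=2^{j+1}+6\ln T+1$. Round by round, list the codes of a packing that attains $V_{t,j}$, with weights $q_t\alpha_S/\lambda_j$. Each $a\in F_{t,j}$ has $y_{a,t+1}<\lambda_j$, so it is fresh at all stages that come from round $t$. Therefore
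$$\sum_tq_tV_{t,j}\le\lambda_jD.$$
Sum (4) over $t$ and apply Cauchy–Schwarz. Since $\mathbf E\sum_tq_t=\mathbf ET_\ell$ and the exceptional event contributes at most $m/T$, we obtain
$$\epsilon_\ell\mathbf ET_\ell\le C\ln^4T\,\big(\sqrt{D\,\mathbf ET_\ell}+1\big).\tag{5}$$

**Step 3: regret.** Each layer has at most $N_0+1$ forced rounds. Together these cost at most $4mN_0K\le CK\sqrt{DT}$, by $T\ge m^2N$ and Lemma 1. Failures of Lemma 2 cost $O(K)$ in total.

Outside these failures, a round that passes all layers costs at most $2\epsilon_K\le2/T$. A round that stops at layer $\ell$ has $\Delta(A_t)\le2\hat\Delta_{\ell-1}(A_t)+4\epsilon_\ell$. Since $\hat\Delta_{\ell-1}(A^\xi)\le Z^\xi$, this bound has mean at most $5\epsilon_\ell$ over the coin. Summing (5), with $\sum_\ell\sqrt{\mathbf ET_\ell}\le\sqrt{KT}$, proves Theorem 1(1). ∎

### B.5 Lower Bounds from the Greedy Cover

**Lemma 4.** *For $T\ge N$,*
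$$\mathcal R^{\rm fix}\ge c\sqrt{N_0T/\ln(em)},\qquad\mathcal R^{\rm dep}\ge c\sqrt{QT/\ln(em)}.$$

*Proof.* Sort the indices $j\ge1$ into $O(\ln(em))$ classes of the form $b\le b_j<3b/2$, with $b\ge1$. Fix a class with $J$ indices, and define $H_{ji}=|A^j\cap G_i|$ on it. This matrix is lower triangular, with diagonal entries at least $b$. By the greedy choice at the first index of the class, its row sums are below $3b/2$. Hence every row of $H^{-1}$ has $\ell_1$-norm at most $2/b$.

For $y\in[-1,1]^J$, put $\rho=\epsilon H^{-1}y$. Give the arms of $G_i$ rewards $\pm1$ with mean $\rho_i$, and give all other arms reward zero. Then $r(A^j)=\epsilon y_j$ and $r(A^0)=0$. Both choices of $\epsilon$ below ensure $|\rho_i|\le1/2$. In this range, the KL divergence between single samples is at most $\frac43(\rho_i-\rho_i')^2$.

**Independent rewards.** Always offer $A^0$ and all the $A^j$ of the class. Let $\epsilon=\frac18\sqrt{bJ/T}$, and draw $y$ uniformly from the $2J$ signed unit vectors. Then $\mathbf E\rho_i^2\le4\epsilon^2/(b^2J)$.

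Each round gives at most $3b/2$ informative samples. So the KL divergence of the history under $y=0$ from that under $y$ is, on average, at most $8T\epsilon^2/(bJ)=1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Every offered super arm loses at least $\epsilon$ for half of the choices of $y$. The regret is thus at least $\epsilon T/4=c\sqrt{bJT}$.

**Dependent rewards.** Let all arms of $G_i$ share one reward, and draw $y$ uniformly from $\{\pm1\}^J$. In increasing order of $j$, offer $\{A^0,A^j\}$ for $\tau=\lfloor T/J\rfloor$ rounds. Put $\epsilon=b/(4\sqrt\tau)$.

Until the end of turn $j$, flipping $y_j$ affects at most $\tau$ samples, all from $G_j$. It changes their mean by at most $2\epsilon/b$, so the KL divergence is at most $1/3$. Each round of the turn therefore errs with probability at least $1/4$. The regret is at least $J\tau\epsilon/4\ge c\sqrt{b^2JT}$.

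Finally, choose the class with the largest share of $\sum b_j$ or of $\sum b_j^2$, respectively. ∎

### B.6 Cores and Random Menus

**Lemma 5.** *Let $S$ be a code with $d_F(S)\ge h_0\ge1$. There are $h\ge h_0$, $\kappa\ge(\ln|S|)/L$, and nonempty sets $\mathcal C\subseteq S$ and $U\subseteq F$ such that:*

*(i) $|\mathcal C|\le e^\kappa$, and $\mathcal C$ has $d_F$-diameter at most $4h$.*

*(ii) For every $Y\subseteq U$ with $|Y|\ge|U|/2$ and every $B\in\Theta$, fewer than $e^{-\kappa/L}|\mathcal C|$ members $A\in\mathcal C$ have $d_Y(A,B)<h/(2L)$.*

*Proof.* Over all $h=2^ih_0$ with $i\ge0$, take a largest $S'\subseteq S$ whose pairwise distances lie in $[h,4h]$. Fix this $h$ and put $\kappa=\ln|S'|$.

For any $h'=2^ih_0$, a subfamily of diameter at most $4h'$ is covered by at most $e^\kappa$ open balls of radius $h'$, centered at a maximal $h'$-separated subset. Each ball has diameter less than $2h'$. Apply this for $i=L-1,\dots,0$. The last balls are singletons, so $|S|\le e^{\kappa L}$.

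Start from $(\mathcal C,U)=(S',F)$. Whenever (ii) fails for some $(Y,B)$, keep only the members with $d_Y(A,B)<h/(2L)$, and replace $U$ by $U\setminus Y$.

Suppose this happens $L-1$ times. Then $U$ is empty, so the removed sets partition $F$. Also $|\mathcal C|\ge e^{\kappa/L}>1$. Two distinct survivors are at distance less than $(L-1)h/L$, contradicting the separation of $S'$. So the process stops earlier, with (ii) satisfied. Finally, $U\ne\emptyset$, because (ii) fails for empty $U$. ∎

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. Take $(\mathcal C,U,h,\kappa)$ from Lemma 5, with $\kappa\ge C_0L^4$. Let $\mathcal C'\subseteq\mathcal C$ have at least $|\mathcal C|/(2N+1)$ members. Let $(s_a)_{a\in F}$ be independent signs with means $\mu_a$, and set $s_a=\mu_a=0$ outside $F$. Assume:*

*(a) $|\mu_a|\le1/2$ on at least half of $U$;*

*(b) $\mu(A)-\mu(B)\le32\sqrt{h\kappa}$ for all $A,B\in\mathcal C$.*

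*There is a random integer $M$, whose law depends only on $\kappa$ and $L$, such that a menu $\mathcal M$ of $M$ independent uniform draws from $\mathcal C'$ satisfies*
$$\mathbf E\Big[\max_{A\in\mathcal M}s(A)-\max_{A\in\mathcal M}\mu(A)\Big]\ge c\sqrt{h\kappa}/L^3.$$

*Proof.* Let $I=C_1L^3$, for a large integer constant $C_1$, and let $C_0=24C_1$. Put $P=\lfloor e^{\kappa/(4LI)}/8\rfloor$. Since $\kappa/(4LI)\ge6$, we have $P\ge50$ and $\ln P\ge\kappa/(8LI)$. Choose $i$ uniformly from $[I]$, and set $M=(8P)^i/4$.

Represent a uniform draw as $A(x)$, where $x$ is uniform on $(0,1]$ and $\phi(x)=\mu(A(x))$ is nonincreasing. Put $x_i=(8P)^{-i}$ and $Y=\{a\in U:|\mu_a|\le1/2\}$. Given $i$, consider three events.

- No draw has $x\le x_i$. This fails with probability at most $1/4$.
- At least $P$ draws have $x\le x_{i-1}$. Their number is binomial with mean $2P$, so this fails with probability at most $2/P$, by Chebyshev's inequality.
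- All draws are pairwise at $d_Y$-distance at least $h/(2L)$. By (ii), this fails with probability at most $M^2(2N+1)e^{-\kappa/L}\le\frac1{16}e^{L-\kappa/(2L)}\le\frac1{16}$.

All three hold with probability at least $1/2$. Fix such a menu, and take $P$ of its draws with $x\le x_{i-1}$. By Fact 1, $s_a-\mu_a$ dominates $\chi_a/2$ on $Y$ and dominates $0$ elsewhere. Fact 3 then gives
$$\mathbf E_s\max_{\mathcal M}s(A)\ge\phi(x_{i-1})+\Gamma,\qquad\Gamma=c\sqrt{h\kappa/(L^3I)},$$
where $c$ does not depend on $C_1$. Also $\max_{\mathcal M}\mu(A)\le\phi(x_i)$.

By (b), the nonnegative increments $\phi(x_i)-\phi(x_{i-1})$ sum to at most $32\sqrt{h\kappa}$. At least half of them are therefore at most $64\sqrt{h\kappa}/I$, which is at most $\Gamma/2$ for large $C_1$. Every other menu contributes a nonnegative amount, by Jensen's inequality. The expectation is thus at least $\Gamma/8$. ∎

### B.7 Proof of the Lower Bound

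**Step 1: a homogeneous schedule.** Put $k_0=2C_0L^5$. If $D\le56N_0k_0$, Lemma 4 already gives $\mathcal R^{\rm ind}\ge\mathcal R^{\rm fix}\ge c\sqrt{DT}/L^3$.

Otherwise, take a schedule of value at least $D/2$. Delete the stages with distance zero or with $\ln|S_j|\le k_0$. By Lemma 1, this loses less than $D/4$.

The remaining values $d_{F_j}(S_j)\ln|S_j|$ lie in $[1,N^2]$. Keep only the dyadic class $[v,2v)$ with the largest contribution. Its total weight $W$ satisfies
$$Wv\ge D/(16L),\qquad W\le14N.$$
We retain the original sets $F_j$. They decrease with $j$, and (2) still holds.

**Step 2: backward pricing.** Lay the stages along $[0,W)$ as consecutive intervals of lengths $\alpha_j$, and let $j(x)$ be the stage at $x$. Split $[0,W)$ into equal intervals $\mathcal I_1,\dots,\mathcal I_T$. For $t=T,\dots,1$, do the following.

1. Define prices $\omega_t(a)=\sum_{t'>t}\mathbf 1[a\in U_{t'}]/|U_{t'}|$.
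2. Among the stages meeting $\mathcal I_t$, choose $j_t$ to minimize the average price $\sum_a\omega_t(a)f_{S_j}(a)$.
3. Keep the members of $S_{j_t}$ whose price is at most twice this average. At least half remain.
4. Apply Lemma 5 to these members with $F=F_{j_t}$, obtaining $(\mathcal C_t,U_t,h_t,\kappa_t)$.

This construction is deterministic. It gives $\kappa_t\ge C_0L^4$ and $h_t\kappa_t\ge v/(2L)$, and the sets $F_{j_t}$ decrease with $t$.

For **every** sequence of plays $A_t\in\mathcal C_t$, exchanging sums gives
$$
\begin{aligned}
\sum_t\frac1{|U_t|}\sum_{a\in U_t}n_{a,t}
&=\sum_t\omega_t(A_t)\le\frac{2T}W\sum_t\int_{\mathcal I_t}\sum_a\omega_t(a)f_{S_{j(x)}}(a)\,dx\\
&=\frac{2T}W\sum_t\frac1{|U_t|}\sum_{a\in U_t}\int_{\mathcal I_1\cup\dots\cup\mathcal I_{t-1}}f_{S_{j(x)}}(a)\,dx\le\frac{4T^2}W.
\end{aligned}
$$
The last step uses (2) and $U_t\subseteq F_{j_t}$.

Put $n=16T/W\ge1$. A round in which more than half of $U_t$ has $n_{a,t}>n$ contributes more than $8T/W$ to the left side. Hence, whatever the agent does,
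$$\text{in at least }T/2\text{ rounds, at least half of }U_t\text{ has }n_{a,t}\le n.\tag{6}$$

**Step 3: the instance.** Draw signs $s$ and rewards as in Fact 4, with this $n$. The integer $s(A\setminus F_{j_t})$ takes at most $2N+1$ values. Let $\mathcal C_t'$ be its largest level set in $\mathcal C_t$, with fixed tie-breaking. Let $\Theta_t$ be the random menu of Lemma 6 drawn from $\mathcal C_t'$, using new randomness for each $t$. All menus can be drawn before play, so availability is oblivious.

Let $\mathcal H_t$ contain the history before round $t$, the agent's randomness, and the signs outside $F_{j_t}$. The menus up to round $t$ depend on $s$ only through those revealed signs. The likelihood of the other signs therefore factorizes over arms.

It follows that, given $\mathcal H_t$, the signs in $F_{j_t}$ are independent of each other and of $\Theta_t$. Each has the posterior mean $\mu_{a,t}$ determined by its own samples. The revealed arms contribute equally to all members of $\Theta_t$. So whenever $\mu_t$ satisfies (a) and (b), Lemma 6 shows that the conditional regret of round $t$ is at least
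$$c\,\eta\sqrt{h_t\kappa_t}/L^3.$$

**Step 4: counting hard rounds.** By (6) and Fact 4, condition (a) holds in at least $3T/8$ rounds in expectation.

For (b), Jensen's inequality, property (i) and the sub-Gaussian maximal inequality give
$$\mathbf E\max_{A,B\in\mathcal C_t}\big[\mu_t(A)-\mu_t(B)\big]\le\mathbf E\max_{A,B\in\mathcal C_t}\big[s(A\cap F_{j_t})-s(B\cap F_{j_t})\big]\le4\sqrt{h_t\kappa_t}.$$
By Markov's inequality, (b) fails with probability at most $1/8$ in each round. Both conditions therefore hold in at least $T/4$ rounds in expectation.

Since $\eta=\frac1{32}\sqrt{W/(TL)}$, the average regret is at least
$$\frac{cT\eta\sqrt{v/L}}{L^3}\ge\frac{c\sqrt{TWv}}{L^4}\ge\frac{c\sqrt{DT}}{L^{9/2}}.$$
Some fixed choice of signs and menus attains this average. This proves Theorem 1(2). ∎

## Appendix C. Proofs for Theorem 2

The lower bound is part of Lemma 4. For the upper bound, put
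$$\sigma_{a,t}=(n_{a,t}+1)^{-1/2},\qquad\psi_t(A)=\max_{B\in\Theta}\sigma_t(A\setminus B).$$
Since $A^0$ is smallest, every super arm satisfies
$$|A^0\setminus A|\le|A\setminus A^0|\le b_1.\tag{7}$$

### C.1 A Deterministic Bound

**Lemma 7.** *Every sequence of plays satisfies $\sum_t\psi_t(A_t)\le C\sqrt{QT\ln(em)}$.*

*Proof.* For $a\in G_j$, put $b(a)=b_j$. List the arms of any $A\setminus A^0$ in reverse order of coverage. By greediness, the $i$-th has $b(a)\ge i$. Hence $\sum_{a\in A\setminus A^0}1/b(a)\le\ln(em)$. The arms outside $A^0$ thus contribute at most
$$2\sum_{a\notin A^0}\sqrt{n_{a,T+1}}\le2\Big(\sum_{a\notin A^0}b(a)\Big)^{1/2}\Big(\sum_{a\notin A^0}\frac{n_{a,T+1}}{b(a)}\Big)^{1/2}\le2\sqrt{QT\ln(em)}.$$

For the arms in $A^0$, consider the rounds $\tau<t\le2\tau$. By (7), at most $2b_1$ of these arms were played fewer than $\tau/2$ times in the first $\tau$ rounds. Each contributes at most $2\sqrt\tau$ during this period. The others together contribute at most $b_1\sqrt{2/\tau}$ per round, again by (7). Round one contributes at most $b_1$. Summing over dyadic $\tau$ gives $Cb_1\sqrt T\le C\sqrt{QT}$. ∎

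### C.2 Proof of the Upper Bound

For $t\ge2$, Hoeffding's inequality gives $|\hat r_{a,t}-r_a|\le4\sigma_{a,t}\sqrt{\ln t}$ for all arms, except with probability $2Nt^{-3}$. By (7), a round costs at most $4b_1$. Round one and these exceptions therefore cost $O(b_1N^{1/3})=O(\sqrt{QT})$.

Fix a history on which this concentration holds, and fix $\Theta_t$. Draw an independent ghost seed $w'$ conditioned on $\sqrt\gamma w'\in[4,5]$, an event of probability $p_\gamma>0$. Let $A'$ be the super arm it selects.

Each ghost index exceeds $r_a$ by an amount in $[0,9\sigma_{a,t}\sqrt{\ln t}]$. Cancelling common arms gives
$$r(A_t^*)-r(A')\le9\sqrt{\ln t}\,\psi_t(A'),$$
where $A_t^*$ is optimal in $\Theta_t$. Since $A_t$ maximizes the actual indices,
$$r(A')-r(A_t)\le(4+\sqrt\gamma|w_t|)\sqrt{\ln t}\,\big(\psi_t(A_t)+\psi_t(A')\big).$$
Given the history, $A'$ is independent of $w_t$, and $\mathbf E\psi_t(A')\le\mathbf E\psi_t(A_t)/p_\gamma$. Sum over $t$, then use Lemma 7 and $\mathbf E\max_t|w_t|\le\sqrt{2\ln(2T)}$. ∎

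## Appendix D. Proofs for Theorem 3

### D.1 Proof of the General Bound

Let $\mathrm{Rad}=\mathbf E\max_{A\in\Theta}\chi(A)$. If $\Theta$ shatters $d$ arms, then $\mathrm{Rad}\ge d/2$. The Sauer–Shelah lemma therefore gives $\ln|\Theta|\le2L\,\mathrm{Rad}$. By Lemma 1,
$$D\le28N_0L\,\mathrm{Rad}.$$

Now offer $\Theta$ in every round, with the prior of Fact 4 for $n=T$. Reveal all $T$ samples of every arm in advance, which can only help the agent. The posterior means are independent and symmetric, and $\mathbf E\|\mu\|_\infty\le5/8$. By (1), the regret per round is at least $\frac38\eta\,\mathrm{Rad}$.

Combining this with Lemma 4 gives
$$\mathcal R^{\rm fix}\ge c\max\{\sqrt{N_0},\mathrm{Rad}\}\sqrt{T/L}\ge cN_0^{1/4}\sqrt{\mathrm{Rad}\cdot T/L}\ge\frac{c\sqrt{DT}}{N_0^{1/4}L}.$$
Theorem 1(1) completes the proof. ∎

### D.2 Proof for the Staircase

**Sleeping.** By the Gilbert–Varshamov bound, $Y_j$ has at least $e^{b/8}$ subsets at pairwise distance at least $b/4$. Add the earlier blocks to each subset, and use the resulting code as stage $j$, with weight one. The block $Y_j$ is fresh at that stage. Hence $D\ge b^3/32$, and Theorem 1(2) applies.

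**A fixed subfamily.** Run phased elimination with $n=1,2,4,\dots$, using new samples in each phase. Let $Y_j$ be the last block met by a survivor, and let $E$ be the part of $Y_j$ covered by survivors.

Choose a distribution on the survivors that meet $Y_j$ whose marginals maximize $\sum_{a\in E}\ln p_a$. First-order optimality gives
$$\sum_{a\in A\cap Y_j}1/p_a\le|E|\le b\quad\text{for every survivor }A.$$
By Carathéodory's theorem, we may take the distribution to have at most $b+1$ support points. Play each one $n$ times its probability, rounded up. This takes between $n$ and $n+b+1$ rounds, and samples every arm of the earlier blocks at least $n$ times.

Each survivor is a union of initial blocks before $Y_j$ and a subset of one further block. There are at most $b$ such unions, and each has an estimation error with variance proxy at most $N/n$. There are at most $b2^b$ such subsets, each with variance proxy at most $b/n$. Since $b^2=N$, all errors are at most $C\sqrt{N\ln T/n}$ with probability at least $1-T^{-2}$.

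Eliminate every survivor that trails the empirical best by more than twice this bound. On these events, an optimal super arm survives, and all gaps in the next phase are $O(\sqrt{N\ln T/n})$. Summing over phases gives regret $O(\sqrt{NT\ln T}+bN)$. For $T\ge N^3$, this is $O(\sqrt{NT\ln T})$. ∎
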